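# The Minimax Error of Each Communication Round in Well-Conditioned Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N=mn$ smooth convex functions on $\mathbb R^d$ are split at random among $m$ machines. We determine how accurately their average can be minimized in $R$ rounds of communication when the condition number satisfies $2\le\kappa\le n$. The optimal relative error is $(\Theta(\kappa/n))^R$.

We then determine how the answer depends on smoothness. For fixed $R$, a bounded condition number and $q$ Lipschitz derivatives, the optimal error is $\Theta(n^{-(1+q+\dots+q^R)})$. For learning from i.i.d. data, the optimal excess risk is this quantity plus $\Theta(1/N)$, and a new algorithm attains it with one vector per message. Hence $R$ rounds reach centralized accuracy if and only if $m=O(n^{q+\dots+q^R})$.

The lower bounds hold for all randomized protocols with unlimited local computation, provided that $d/R$ is at least polylogarithmic in $m$, $R$ and the number of bits sent. The finite-sum results assume $m\ge\max\{(R+1)^2,C\log d\}$ and allow $n$ functions in expectation to be copied at the start. All errors are at constant success probability.

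## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where each of $m$ machines holds $n=N/m$ of the functions, assigned by a uniformly random partition. The $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\kappa=L/\mu$. We call (1) the *finite-sum problem*. In the *learning problem*, the $f_i$ are i.i.d. from an unknown distribution and the objective is $f=\mathbb E f_i$.

Lee, Lin and Ma [1] showed that a distributed version of SVRG, called DSVRG, solves (1) to any inverse-polynomial accuracy in a constant number of rounds when $\kappa\le n^{0.9}$. They asked for communication lower bounds under a random partition. The later version [2] proves a bound of $\tilde\Omega(\sqrt{\kappa/n}\log(1/\epsilon))$ rounds for a class of first-order methods. In the constant-round regime, that bound is smaller than one. It leaves open whether a few rounds with cleverly chosen messages, or with many more machines, could do the work of a hundred rounds of DSVRG.

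Distributed statistics faces the same question. One-shot estimators match the centralized risk when $m$ is at most a small power of $n$, and iterative estimators tolerate more machines at the price of more rounds [3, 5, 6]. One would like to know which of these rounds are necessary.

We answer both questions with matching upper and lower bounds, under the conditions on $m$ and $d$ stated in the abstract.

**Each round gains a factor $\Theta(\kappa/n)$.** For $2\le\kappa\le n$, the optimal relative error for (1) after $R$ rounds lies between $(c\kappa/n)^R$ and $(C\kappa/n)^R$ (Theorems 1 and 3). The constants $c,C$ are absolute, so additional machines do not improve the rate. Consider the running example of [1]: $\kappa=n^{0.9}$, $m=n^{0.8}$ and accuracy $n^{-10}$. For large $n$ and, say, $d=n$, every protocol with polynomial communication needs 100 rounds, and 101 suffice.

**Higher smoothness makes the gain doubly exponential.** Write

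$$q_R=1+q+\dots+q^R.$$

Fix $q$ and $R$, and suppose that the functions have $q$ Lipschitz derivatives and bounded condition number (Assumption 2). The optimal error is then $\Theta(n^{-q_R})$ for finite sums and $\Theta(1/N+n^{-q_R})$ for learning (Theorems 2 and 4). The finite-sum algorithm sends Taylor coefficients. The learning algorithm sends only vectors, and no protocol with polynomially long messages has a better rate. For Lipschitz Hessians, one, two and three rounds support $n^2$, $n^6$ and $n^{14}$ machines, and these exponents cannot be increased.

| Method | Rounds | Message | Excess risk beyond $1/N$ |
|---|---|---|---|
| Averaging, $q=2$ [3] | 1 | vector | $n^{-2}$ |
| Bootstrap averaging, $q=3$ [3] | 1 | vector | $n^{-3}$ |
| One-step Newton [4] | 2 | matrix | $n^{-4}$ |
| CSL [5], CEASE [6] | $R$ | vector | $n^{-(R+1)}$ |
| **Theorem 2** | $R$ | vector | $n^{-(1+q+\dots+q^R)}$ |
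| **Lower bound, Theorem 4** | $R$ | any polynomial length | $n^{-(1+q+\dots+q^R)}$ |

*Table 1: The learning problem with bounded condition number. Earlier results have their own regularity conditions, and their dimension and logarithmic factors are omitted. Our rounds begin with a broadcast by one machine, which the methods of [3] do not need.*

The difficulty in the lower bounds is that, when $\kappa\ll n$, every machine holds a good approximation of the objective. Standard constructions withhold links of a chain from each machine. Our construction lets a machine see a faint copy of each link, buried among many decoys.

## 2 Related Work

**Lower bounds.** The multi-round bounds of [2] and of Arjevani and Shamir [7] restrict the points that a machine may compute. The latter paper also gives an unrestricted one-round bound. It treats $\delta$-related functions and notes that its bounds do not apply to random partitions. Woodworth et al. [8] determine the complexity of intermittent communication with a stochastic gradient oracle. Braverman et al. [9] bound the number of bits needed for mean estimation.

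The closest lower bound to ours is that of Salehkaleybar, Sharifnassab and Golestani [10]. It concerns one-shot learning with $q=1$, and it tracks the dependence on a fixed dimension. Their algorithm benefits from many machines when $d\ll\log m$, which explains why our lower bounds require some growth of $d$.

**Upper bounds.** The distributed SVRG scheme and its data allocation are from [1], building on [11]. The analysis in [1, 2] contracts the objective gap by about $\sqrt{\kappa/n}$ per stage. Theorem 1 improves this to $O(\kappa/n)$ using the standard decreasing steps and weighted averaging of [12, 13]. The main contribution in this setting is the matching lower bound.

For learning, the vector-message methods of [5, 6, 14] have error exponents that are linear in $R$. Newton steps converge faster but send matrices [4], and third derivatives have also been sent in one-shot inference [15].

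**Borrowed ideas.** Section 4 uses the stochastic Neumann series of [16] and Taylor control variates in the spirit of [17]. Removing the bias of local Newton steps before averaging them is studied in [18]. The hidden-path problem of Section 5 combines pointer chasing [19] with Shamir's hide-and-seek problem [20]. Its analysis uses rectangles and the Hellinger distance, as in [9]. Links that appear at random occur in [2, 8], smoothed maxima of affine functions in [21], and localized perturbations in [10].

## 3 Distributed SVRG with Optimal Contraction

### 3.1 Model and Data Allocation

A machine knows its functions completely and may compute anything from them. Shared randomness is allowed. An $R$-round protocol fixes *leaders* $\ell_1,\dots,\ell_{R+1}\in[m]$. In round $r$:

1. Machine $\ell_r$ broadcasts a message.
2. All machines simultaneously broadcast replies.

After round $R$, machine $\ell_{R+1}$ outputs $\hat x$. Message lengths are fixed in advance and total at most $b\ge1$ bits. This model includes a round trip between a center and its workers, whether or not the center holds $n$ of the functions.

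A protocol *achieves error $\epsilon$* on a class if $f(\hat x)-f(x^*)\le\epsilon$ with probability at least $3/4$ on every instance in the class. Throughout, $R\ge1$, $n\ge2$, $k=R+1$ and $e(x)=f(x)-f(x^*)$.

For finite sums we also allow a small allocation step. The protocol chooses a set $P\subset[N]$ with $\mathbb E|P|\le n$, without looking at the functions. The functions indexed by $P$ may then be copied to any machines. This covers the following procedure.

**Lemma 1** ([1, Lemma 1]). *Given a uniformly random partition and $k\le m$, one can generate $kn$ i.i.d. uniform indices in $[N]$ and place the functions of the $j$-th block of $n$ indices on machine $j$. The procedure does not look at the functions and copies at most $(kn)^2/N$ of them in expectation.*

For $m\ge k^2$, this is at most $n$ copies. A *fresh sample* means an unused entry of such a block or, in the learning problem, an unused local function.

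### 3.2 Algorithms and guarantees

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $e(0)\le\Delta$.*

The local routine accepts a general control variate, that is, a vector $\zeta_i$ computed from the sampled function $f_i$.

---

**Algorithm 1** Single stage: $\mathrm{Stage}(x_0,\zeta,T)$

1. For $t=0,\dots,T-1$, take a fresh sample $f_i$ and set
$$x_{t+1}=x_t-\eta_t(\nabla f_i(x_t)-\zeta_i),\qquad \eta_t=\frac4{\mu(t+16\kappa)}.$$
2. Return the average $\bar x$ of $x_0,\dots,x_{T-1}$ with weights proportional to $t+16\kappa-1$.

---

**Lemma 2.** *Suppose that the $f_i$ are convex and $L$-smooth and that $f$ is $\mu$-strongly convex. If $\|\mathbb E\zeta_i\|\le\beta$ and $\mathbb E\|\nabla f_i(x^*)-\zeta_i\|^2\le V$, then*

$$\mathbb E\,e(\bar x)\le\frac{8L\|x_0-x^*\|^2}{T}+\frac{16V}{\mu T}+\frac{2\beta^2}{\mu}.$$

*Proof.* Let $r_t=\mathbb E\|x_t-x^*\|^2$ and $e_t=\mathbb E\,e(x_t)$. We use the standard inequality [11]

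$$\mathbb E\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\,e(x).\tag{2}$$

It bounds the second moment of the update direction by $4Le_t+2V$. Strong convexity, $\eta_t\le1/(4L)$ and $2\beta\sqrt{r_t}\le\mu r_t/2+2\beta^2/\mu$ then give

$$r_{t+1}\le(1-\mu\eta_t/2)r_t-\eta_te_t+2\eta_t^2V+2\eta_t\beta^2/\mu.$$

With $u=t+16\kappa$, this implies

$$(u-1)e_t\le\frac\mu4\big[(u-1)(u-2)r_t-u(u-1)r_{t+1}\big]+\frac{8V}\mu+(u-1)\frac{2\beta^2}\mu.$$

Sum over $t$. The bracket telescopes, and the weights $u-1$ total at least $T(T+16\kappa)/2$. Jensen's inequality finishes the proof. $\square$

---

**Algorithm 2** DSVRG with decreasing steps

1. Allocate data by Lemma 1 and set $y_0=0$.
2. For $r=1,\dots,R$:
   - Machine $r$ broadcasts $y_{r-1}$.
   - Every machine replies with the sum of the gradients at $y_{r-1}$ over its part of the partition.
   - Machine $r+1$ computes $y_r=\mathrm{Stage}(y_{r-1},\zeta,n)$ with $\zeta_i=\nabla f_i(y_{r-1})-\nabla f(y_{r-1})$.
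3. Output $y_R$.

---

**Theorem 1.** *Consider the finite-sum problem under Assumption 1, with $\kappa\le n$ and $m\ge(R+1)^2$. Algorithm 2 satisfies*

$$\mathbb E\,e(y_R)\le(48\kappa/n)^R\Delta.$$

*With $O(R\log(dN))$ bits per coordinate, error $(C\kappa/n)^R\Delta$ is achieved for an absolute constant $C$.*

The parallel runtime is $O(n)$ gradient computations per round. The proofs of all theorems are in the Appendix.

## 4 Distributed Taylor SVRG

We now allow more derivatives. Norms of higher derivatives are operator norms.

**Assumption 2.** *Let $q\ge1$ be an integer and $M\ge3$. Each $f_i$ is convex, $\nabla^jf_i$ is $M$-Lipschitz for $j=1,\dots,q$, and $\|\nabla f_i(0)\|\le M$. The function $f$ is $1$-strongly convex.*

Suppose that $q\ge2$ and that the reference point $y$ is within distance $\delta$ of $x^*$. The Taylor polynomial of $\nabla f_i$ at $y$ is

$$g_i(z)=\sum_{j=0}^{q-1}\frac1{j!}\nabla^{j+1}f_i(y)[z,\dots,z].$$

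Write its mean as $g(z)=\nabla f(y)+Hz+h(z)$, where $H=\nabla^2f(y)$ and $h$ collects the terms of degree at least two.

If $z$ is a root of $g$ near zero, then $\zeta_i=g_i(z)$ has mean zero and lies within $O(\delta^q)$ of $\nabla f_i(x^*)$. Lemma 2 then reduces the distance from $\delta$ to $O(\delta^q/\sqrt n)$. The leader can evaluate $g_i$ itself, so the only global information it needs is the single vector $z$.

We approximate this root by $z_q$, where

$$z_0=0,\qquad z_{l+1}=-J\big(\nabla f(y)+h(z_l)\big),\qquad J=\frac1M\sum_{t=0}^{T-1}(I-H/M)^t.\tag{3}$$

The vector $z_q$ is a polynomial in the derivatives of $f$ at $y$. A machine can therefore estimate it *without bias* by using an independent sample for each factor. Averaging over machines then reduces the variance from $O(1/n)$ to $O(1/N)$.

---

**Algorithm 3** Unbiased estimate of $z_l$: $\mathrm{Est}(l)$

1. If $l=0$, return $0$. Otherwise obtain $U_1,\dots,U_{q-1}$ from independent calls to $\mathrm{Est}(l-1)$.
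2. Let $v$ be the mean of $T$ fresh gradients at $y$. With one more fresh sample $f_i$, set
$$u_0=v+\sum_{j=2}^{q-1}\frac1{j!}\nabla^{j+1}f_i(y)[U_1,\dots,U_j].$$
3. For $t=1,\dots,T-1$, take a fresh sample $f_i$ and set $u_t=(I-\nabla^2f_i(y)/M)u_{t-1}$.
4. Return $-\frac1M\sum_{t=0}^{T-1}u_t$.

---

**Algorithm 4** Distributed Taylor SVRG (DTSVRG)

1. Leader $\ell_1$ computes $y_0=\mathrm{Stage}(0,0,T)$.
2. For $r=1,\dots,R$:
   - Leader $\ell_r$ broadcasts $y=y_{r-1}$.
   - *Learning:* every machine replies with $\mathrm{Est}(q)$, and $\hat z$ is the mean reply.
   - *Finite sum:* every machine replies with the coefficients of $\sum_ig_i$ over its part of the partition, and $\hat z=z_q$.
   - Leader $\ell_{r+1}$ computes $y_r=\mathrm{Stage}(y+\hat z,\zeta,T)$ with $\zeta_i=g_i(\hat z)$.
3. Output $y_R$.

---

Here $T=\lfloor n/C\rfloor$, with $C=C(q,R)$ large enough that no sample is used twice. For finite sums we apply Lemma 1 and take $\ell_r=r$. For learning we take $\ell_r=1$.

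When $q=1$, each round is instead run as in Algorithm 2, with $T$ steps. In the learning problem, $\nabla f(y)$ is then replaced by the mean of $mT$ fresh gradients.

**Theorem 2.** *Under Assumption 2, the following errors are achieved in $R$ rounds, with $C$ depending only on $q,R,M$:*

*(a) error $C(1/N+n^{-q_R})$ for learning, with one vector in $\mathbb R^d$ per message;*

*(b) error $Cn^{-q_R}$ for finite sums with $m\ge(R+1)^2$, with $O(d^q)$ numbers per message.*

*In both cases $C\log(dN)$ bits per number suffice.*

In case (a), each machine evaluates $O(n)$ gradients and Hessian-vector products and $O(1)$ higher directional derivatives. No matrix is formed or inverted.

## 5 Lower Bounds

### 5.1 Guarantees

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$2\le\kappa\le n,\qquad d\ge Ck\log^2(2kmb),\qquad m\ge C\log d.$$

*Then no $R$-round, $b$-bit protocol achieves error $(c\kappa/n)^R\Delta$ for finite sums under Assumption 1.*

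**Theorem 4.** *There are $c=c(q)>0$ and an absolute constant $C$ with the following property. Suppose that $d\ge Ck\log(2kmb)$. Under Assumption 2, no $R$-round, $b$-bit protocol achieves:*

*(a) error $\max\{c/N,(c/n)^{q_R}\}$ for learning;*

*(b) error $(c/n)^{q_R}$ for finite sums, if also $m\ge C\log d$.*

Comparing exponents with Theorems 1 and 2 gives exact round counts.

**Corollary 1.** *Let $n\to\infty$ with $m=\Theta(n^\gamma)$ for a fixed $\gamma>0$, and let $\log^3n\le d\le n^{O(1)}$. Let $b$ be any fixed polynomial in $n$ that is large enough to run the algorithms above.*

*(i) Under Assumption 1, let $2\le\kappa=\Theta(n^{1-\alpha})$. Here $\alpha\in(0,1]$ and $\tau>0$ are fixed, and $\tau/\alpha$ is not an integer. The least number of rounds achieving error $n^{-\tau}\Delta$ for finite sums is eventually $\lceil\tau/\alpha\rceil$.*

*(ii) Under Assumption 2 with fixed $q,R,M$, excess risk $O(1/N)$ is achievable in $R$ rounds if and only if $\gamma\le q+q^2+\dots+q^R$.*

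Theorem 3 does not address $\kappa>n$. The lower bounds also do not cover protocols that replicate or reshuffle the whole data set. The hard instances are general smooth functions, so special families such as least squares may admit faster protocols.

### 5.2 The hidden-path problem

Both theorems are proved by reduction from one communication problem.

On $\mathbb R^D$, use the inner product $\langle u,v\rangle=\frac1D\sum_tu(t)v(t)$ and its norm $|\cdot|$. Hoeffding's inequality and a greedy choice give a code $\mathcal C\subset\{\pm1\}^D$ of size $W\ge e^{D/8}$ in which distinct words have inner product at most $1/2$. Distinct words are therefore at distance at least $1$.

Let $c_0=1/16000$ and $p\in[1/n,1]$, and define $\theta>0$ by

$$np\,\theta^2=c_0.$$

Fix $a_0\in\mathcal C$, and draw the *hidden path* $a=(a_1,\dots,a_k)$ uniformly from $\mathcal C^k$. Given the path, draw $N$ i.i.d. *records*. For each layer $s=0,\dots,k-1$, record $i$ contains:

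- independent Bernoulli$(p)$ variables $\chi_{i,s}(t)$ for $t\in[D]$;
- a vector $\sigma_{i,s,w}\in\{-1,0,1\}^D$ for each $w\in\mathcal C$, called the content of *cell* $(s,w)$.

The entry $\sigma_{i,s,w}(t)$ is zero if $\chi_{i,s}(t)=0$. Otherwise it is an independent sign, with mean $\theta a_{s+1}(t)$ if $w=a_s$ and mean zero if $w\ne a_s$.

Thus exactly one cell in each layer is biased, and its bias points to the next such cell. Records are distributed in the same way as functions, including the copied set $P$.

**Proposition 1.** *If $D\ge C\log(2kmb)$ for a sufficiently large absolute constant $C$, then every $R$-round, $b$-bit protocol outputs $a_k=a_{R+1}$ with probability at most $1/10$.*

The reductions turn each record into a convex function, without reference to the hidden path. The $s$-th block of the minimizer is then close to a known multiple of $a_s$.

## References

[1] J. D. Lee, Q. Lin, T. Ma. Distributed stochastic variance reduced gradient methods. arXiv:1507.07595v1, 2015.

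[2] J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, revised version.

[3] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

[4] C. Huang, X. Huo. A distributed one-step estimator. Mathematical Programming, 2019.

[5] M. Jordan, J. D. Lee, Y. Yang. Communication-efficient distributed statistical inference. JASA, 2019.

[6] J. Fan, Y. Guo, K. Wang. Communication-efficient accurate statistical estimation. arXiv:1906.04870.

[7] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[8] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[9] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

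[10] S. Salehkaleybar, A. Sharifnassab, S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. JMLR, 2021. See also arXiv:1911.00731.

[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[12] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[13] S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

[14] S. Wu, D. Huang, H. Wang. Quasi-Newton updating for large-scale distributed learning. arXiv:2306.04111.

[15] L. Montagnani, A. Coolen, M. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

[16] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.

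[17] R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian: a new look at variance reducing stochastic methods. AISTATS, 2018.

[18] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[19] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[20] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[21] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.

## Appendix

### The proof of Theorem 1

Condition on $y=y_{r-1}$. It depends only on earlier blocks of indices, so the next block is still i.i.d. uniform. By (2), Lemma 2 applies with $\beta=0$ and $V=2Le(y)$. Since $\|y-x^*\|^2\le2e(y)/\mu$, we get

$$\mathbb E[e(y_r)\mid y]\le(16+32)\frac\kappa n\,e(y).$$

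This proves the first claim.

For finite precision, rescale so that $\mu=\Delta=1$. If $200\kappa>n$, output $0$. Otherwise, round the broadcast point and each individual gradient to a grid, with Euclidean error at most $\tau=n^{-R}$. Gradients are rounded before they are added, so their total does not depend on the partition.

By smoothness, the rounded point $y'$ satisfies $e(y')\le2e(y)+L\tau^2$. Lemma 2 applies with $\beta=\tau$ and $V=2Le(y')+\tau^2$. Hence

$$\mathbb E\,e(y_r)\le(96\kappa/n)\,\mathbb E\,e(y_{r-1})+4\kappa\tau^2,$$

which gives $\mathbb E\,e(y_r)\le2(96\kappa/n)^r$ for $r\le R$.

These expectations sum to at most $4$, so with probability at least $0.9$ every $e(y_r)$ is at most $40$. All broadcast points and full gradients then have norm $O(\sqrt\kappa)$. The local sums may be large, but sending each coordinate modulo a fixed number of order $N\sqrt\kappa$ lets the leader recover their total. This takes $O(R\log(dN))$ bits per coordinate. By Markov's inequality, the final error is at most $20(96\kappa/n)^R$ with overall probability at least $0.8$. $\square$

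### The proof of Theorem 2

Constants in this proof depend only on $q,R,M$. We may assume that $n$ exceeds such a constant, since otherwise the output $0$ suffices.

Let $\omega=N^{-1/2}$ for learning and $\omega=0$ for finite sums. Put $\delta_r=n^{-q_r/2}+\omega$, with $q_0=1$. We prove by induction that $e(y_r)\le C\delta_r^2$, which implies $\|y_r-x^*\|\le C\delta_r$. Markov's inequality is used at most $2k$ times, each time with failure probability $1/(10k)$.

We have $\|x^*\|\le M$ and $\|\nabla f_i(x^*)\|\le M+M^2$. Lemma 2 therefore gives $\mathbb E\,e(y_0)\le C/n$.

For the induction step, condition on $y=y_r$ with $\|y-x^*\|\le\delta:=C\delta_r$. Note that $n^{-C}\le\delta\le Cn^{-1/2}$.

If $q=1$, the full gradient is estimated with error $\beta\le C\omega$, by Markov's inequality. We may take $V=M^2\delta^2+\beta^2$, and Lemma 2 gives expected error at most $C(\delta^2/n+\omega^2)\le C\delta_{r+1}^2$. Assume from now on that $q\ge2$.

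*The approximate root.* On the unit ball, each $g_i$ is $C$-Lipschitz, and

$$\|\nabla f_i(y+z)-g_i(z)\|\le M\|z\|^q,\qquad \|h(z)-h(z')\|\le C\max\{\|z\|,\|z'\|\}\,\|z-z'\|.\tag{4}$$

Since $I\preceq H\preceq MI$, we have $\|J\|\le1$ and $\|I-HJ\|\le e^{-T/M}$. Also $\|\nabla f(y)\|\le M\delta$. Induction in (3) gives, for $l\le q$,

$$\|z_l\|\le2M\delta,\qquad \|z_{l+1}-z_l\|\le C\delta^{l+1}.$$

The identity

$$g(z_q)=(I-HJ)\big(\nabla f(y)+h(z_{q-1})\big)+h(z_q)-h(z_{q-1})$$

bounds $g(z_q)$. Together with (4) and strong convexity, it yields

$$\|g(z_q)\|\le C\delta^{q+1},\qquad \|y+z_q-x^*\|\le\|\nabla f(y+z_q)\|\le C\delta^q.\tag{5}$$

*The estimator.* Independence and multilinearity give $\mathbb E\,\mathrm{Est}(l)=z_l$. We claim that $\mathbb E\|\mathrm{Est}(l)\|^2\le C/n$ for $l\le q$. If this holds for $l-1$, then independence of the $U_j$ gives

$$\mathbb E\|u_0\|^2\le C\Big(\delta^2+\frac1T+\sum_{j=2}^{q-1}n^{-j}\Big)\le\frac Cn.$$

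The matrix $A=I-\nabla^2f_i(y)/M$ satisfies $A^2\preceq A$ and $\mathbb EA\preceq(1-1/M)I$. Therefore $\mathbb E\|u_t\|^2\le(1-1/M)^t\,\mathbb E\|u_0\|^2$. Minkowski's inequality gives $\mathbb E\|\mathrm{Est}(l)\|^2\le4\,\mathbb E\|u_0\|^2$, which proves the claim.

In the learning problem the $m$ replies are independent, so $\mathbb E\|\hat z-z_q\|^2\le C/N$. In both problems we may therefore condition on

$$\|\hat z-z_q\|\le C(\omega+\delta^{q+1}).\tag{6}$$

*The stage.* By (4), (5) and (6),

$$\|\mathbb E\zeta_i\|\le C(\delta^{q+1}+\omega),\qquad \|y+\hat z-x^*\|\le C(\delta^q+\omega).$$

Moreover,

$$\|\nabla f_i(x^*)-\zeta_i\|\le M\delta^q+\|g_i(x^*-y)-g_i(\hat z)\|\le C(\delta^q+\omega).$$

Lemma 2 and $\delta^2\le C/n$ now give

$$\mathbb E\,e(y_{r+1})\le C\big(\delta^{2q}/n+\delta^{2q+2}+\omega^2\big)\le C\delta_{r+1}^2.$$

This completes the induction.

*Precision.* Round the broadcast points and the outputs of Est to accuracy $(dN)^{-C}$. Round the gradients and Taylor coefficients of each function to the same accuracy before summing. The vector $z_q$ is $C$-Lipschitz in the coefficients near their true values, so (6) and the induction are unaffected. By the second-moment bounds, all transmitted numbers have magnitude at most $CN$, except with additional probability $0.01$. The total failure probability is below $1/4$. $\square$

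### The proof of Proposition 1

We switch on the biased cells one layer at a time. We show that the first $s$ rounds barely notice the bias in layer $s$.

**Step 1: conditioning.** Let $S_1,\dots,S_m$ be the partition. With probability at least $0.95$ we have $|P|\le20n$. For a set $V$ of at most $20n$ indices, let $n_{V,s}=\sum_{i\in V}\sum_t\chi_{i,s}(t)$. Then

$$\mathbb E\,e^{\theta^2n_{V,s}}\le e^{40nDp\theta^2}=e^{D/400}.$$

So with probability at least $0.94$, we have $\theta^2n_{V,s}\le D/200$ for all $s$ and all $V\in\{P,S_1,\dots,S_m\}$.

Fix a partition, a set $P$, the protocol's coins and all the $\chi$ variables for which this holds. The path is still uniform, and the protocol is now deterministic.

Put $K=e^{D/200}$. Consider one cell, restricted to a subset of one of these sets $V$. The likelihood ratio of its biased law to its unbiased law has second moment at most $(1+\theta^2)^{n_{V,s}}\le K$ under the unbiased law.

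Let $Z$ denote the records in $P$, and give $Z$ to every machine. Let $X_j$ denote the records in $S_j\setminus P$.

**Step 2: hybrids.** Given $a$ and $0\le s\le k$, let $\mathcal D_j^s$ be the law of $X_j$ in which only the cells $(0,a_0),\dots,(s-1,a_{s-1})$ are biased. Define the law $\mathbb P_s$ as follows. The pair $(a,Z)$ has its true law and, given this pair, the $X_j\sim\mathcal D_j^s$ are independent. The true law is $\mathbb P_k$.

Define augmented transcripts, starting from $\pi_0=Z$. To obtain $\pi_s$, append to $\pi_{s-1}$ the messages of round $s$ and the contents of cell $(s-1,a_{s-1})$ in all records. The appended cells are used only in the analysis.

The inputs consistent with $(a,\pi_s)$ form a rectangle $A_1^s\times\dots\times A_m^s$. Here $A_j^s$ is the set of values of $X_j$ that reproduce the messages and appended cells of machine $j$. For $s\le k-1$, set

$$\lambda_j^s=\frac{\mathcal D_j^{s+1}(A_j^s)}{\mathcal D_j^s(A_j^s)},\qquad \gamma=\frac1{100km},\qquad G_s=\{|\lambda_j^s-1|\le\gamma\text{ for all }j\}.$$

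The event $G_0$ always holds. The likelihood ratio of $(a,\pi_s)$ under $\mathbb P_{s+1}$ and $\mathbb P_s$ is $\prod_j\lambda_j^s$. Hence

$$\mathbb P_{s+1}(G_s)\ge\mathbb P_s(G_s)-\frac1{100k}.\tag{7}$$

**Step 3: two machines know little about $a_s$.** For $1\le s\le k$, obtain $\mathbb Q_s$ from $\mathbb P_{s-1}$ by removing from $Z$ the bias of cell $(s-1,a_{s-1})$ and, if $s<k$, the bias of cell $(s,a_s)$. Under $\mathbb Q_s$, the word $a_s$ is independent of all records and all other words of the path.

We claim that if an event $E$ is determined by $(a,\pi_{s-1},X_j,X_\ell)$ for two possibly equal machines $j,\ell$, then

$$\mathbb P_s(G_{s-1}\cap E)\le2K^2\sqrt{\mathbb Q_s(E)}.\tag{8}$$

Let $\mathbb H$ agree with $\mathbb P_s$, except that each machine $j'\notin\{j,\ell\}$ uses $\mathcal D_{j'}^{s-1}$. By the rectangle property, the likelihood ratio of $(a,\pi_{s-1},X_j,X_\ell)$ under $\mathbb P_s$ and $\mathbb H$ is $\prod_{j'\notin\{j,\ell\}}\lambda_{j'}^{s-1}$. On $G_{s-1}$ this is at most $2$, so $\mathbb P_s(G_{s-1}\cap E)\le2\,\mathbb H(E)$.

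The density $d\mathbb H/d\mathbb Q_s$ is a product of at most four cell likelihood ratios: one for $X_j$, one for $X_\ell$ and two for $Z$. They are independent given $a$, so the density has second moment at most $K^4$. Cauchy–Schwarz proves (8).

**Step 4: round $s$ misses cell $(s,a_s)$.** Fix $1\le s\le k-1$ and a machine $j$. Let $E_j=\{|\lambda_j^s-1|>\gamma\}$. Because replies are simultaneous, $A_j^s$ is determined by $(a,\pi_{s-1},X_j,X_{\ell_s})$. Thus (8) applies to $E_j$.

To bound $\mathbb Q_s(E_j)$, work under $\mathbb Q_s$ and condition on all words of the path except $a_s$. Let $Y_w$ be the content of cell $(s,w)$ in $X_j$. Let $\Gamma_w$ be the likelihood ratio for a bias toward $a_{s+1}$, evaluated at $Y_w$. Then $\mathbb E\Gamma_w=1$ and $\mathbb E\Gamma_w^2\le K$.

The density $d\mathcal D_j^s/d\mathcal D_j^{s-1}$ is constant on $A_j^s$, because it depends only on an appended cell. Consequently

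$$\lambda_j^s=\mathbb E_{\mathcal D_j^s}[\Gamma_{a_s}\mid A_j^s]=\mathbb E_{\mathcal D_j^{s-1}}[\Gamma_{a_s}\mid A_j^s]=\mathbb E_{\mathbb Q_s}[\Gamma_{a_s}\mid a,\pi_s].$$

Since $a_s$ is uniform and independent of $(X_j,\pi_s)$,

$$\mathbb E|\lambda_j^s-1|=\frac1W\sum_w\mathbb E\big|\mathbb E[\Gamma_w-1\mid\pi_s]\big|.\tag{9}$$

The $Y_w$ are mutually independent. They are also jointly independent of $Z$ and the appended cells, which lie in earlier layers. The rest of $\pi_s$ has at most $b$ bits. In terms of mutual information, this gives

$$\sum_wI(Y_w;\pi_s)\le I\big((Y_w)_w;\pi_s\big)\le b.\tag{10}$$

Fix $w$. Let $u$ be the joint mass function of $(Y_w,\pi_s)$, and let $v$ be the product of its marginals. Put

$$\phi=(\Gamma_w-1)\operatorname{sign}\mathbb E[\Gamma_w-1\mid\pi_s].$$

Then $\sum\phi v=0$, and $\phi$ has second moment at most $K$ under both $u$ and $v$. The $w$-th term in (9) therefore equals

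$$\sum\phi\,(u-v)\le\Big(\sum\phi^2(\sqrt u+\sqrt v)^2\Big)^{1/2}\Big(\sum(\sqrt u-\sqrt v)^2\Big)^{1/2}\le2\sqrt{K\,I(Y_w;\pi_s)}.$$

The last step bounds the squared Hellinger distance by the Kullback–Leibler divergence. By (9), (10), concavity of the square root and Markov's inequality,

$$\mathbb Q_s(E_j)\le2\gamma^{-1}\sqrt{Kb/W}.$$

Insert this in (8) and sum over $j$. Since $K^{9/4}W^{-1/4}\le e^{-D/50}$,

$$\mathbb P_s(G_{s-1}\setminus G_s)\le3m\gamma^{-1/2}b^{1/4}e^{-D/50}\le\frac1{100k},\tag{11}$$

by the assumption on $D$.

**Step 5: the output.** Alternating (7) and (11) gives $\mathbb P_k(G_{k-1})\ge0.98$.

Let $E$ be the event that the output equals $a_k$. It is determined by $(a,\pi_{k-1},X_{\ell_k})$, and $\mathbb Q_k(E)\le1/W$. By (8),

$$\mathbb P_k(E)\le0.02+2K^2W^{-1/2}\le0.03.$$

Adding the probability $0.06$ excluded in Step 1 completes the proof. $\square$

### Concentration of the records

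For finite sums, the reductions also need the whole data set to determine the path. Define

$$\hat\chi_s(t)=\frac1N\sum_i\chi_{i,s}(t),\qquad \hat\sigma_s(t)=\frac1N\sum_i\sigma_{i,s,a_s}(t).$$

**Lemma 3.** *If $m\ge C\log(2kD)$, then with probability at least $0.99$, for all $s$ and $t$,*

$$\hat\chi_s(t)\le2p,\qquad \Big|\frac{\hat\sigma_s(t)}{p\theta}-a_{s+1}(t)\Big|\le\frac1{32}.\tag{12}$$

*Proof.* Given $a$, the summands are independent, bounded by $1$ in absolute value, and have variance at most $p$. Their means are $p$ and $p\theta a_{s+1}(t)$, respectively. By Bernstein's inequality, each condition fails with probability at most $2e^{-c'Np\theta^2}=2e^{-c'c_0m}$ for an absolute constant $c'>0$. Take a union bound over the $2kD$ conditions. $\square$

### The proof of Theorem 3

Rescale so that $L=1$. Take $p=\mu=1/\kappa$, so that $\theta^2=c_0\kappa/n$, and take the least $D$ allowed by Proposition 1. Define scales by

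$$2\mu\rho_1^2=\Delta,\qquad \rho_s=\rho_1(\theta/64)^{s-1}\quad(0\le s\le k).$$

The variable is $x=(x_1,\dots,x_k)$, where each $x_s$ is a $D\times D$ matrix. We use the Euclidean norm given by $\|x_s\|^2=D^{-2}\sum_{t,t'}x_s(t,t')^2$. Any of the $d$ coordinates beyond these $kD^2$ enter only the quadratic term below.

Let $x_s^t$ be row $t$ of $x_s$, and let $\bar x_s$ be the mean of the rows. Then

$$\frac1D\sum_t|x_s^t|^2=\|x_s\|^2,\qquad |\bar x_s|\le\|x_s\|.\tag{13}$$

**Links.** Link $t$ of layer $s$ reads a whole codeword from row $t$ of $x_s$ and writes one sign into column $t$ of $x_{s+1}$. By (13), the $D$ links can be switched on independently at no cost in smoothness.

Give $\mathbb R^D\times\mathbb R$ the norm $|(u,\xi)|^2=|u|^2+\xi^2$. If $\chi_{i,s}(t)=0$, set $\Phi_{i,s,t}=0$. Otherwise, put $v_w=(w,-\sigma_{i,s,w}(t))$ and define

$$\Phi_{i,s,t}(z)=\max_{v\in\operatorname{conv}\{v_w:\,w\in\mathcal C\}}\Big\{\langle v,z\rangle-\frac{|v|^2}{32}\Big\}.$$

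This function is convex and $16$-smooth, and its gradient is the maximizer. For every $w\in\mathcal C$ we claim that

$$|u-w|\le\tfrac1{16}\ \text{ and }\ |\xi|\le\tfrac1{16}\quad\Longrightarrow\quad\nabla\Phi_{i,s,t}(u,\xi)=v_w.\tag{14}$$

Indeed, for $w'\ne w$,

$$\Big\langle(u,\xi)-\frac{v_w}{16},\ v_w-v_{w'}\Big\rangle\ge\frac12-\frac2{16}-\frac2{16}-\frac4{16}=0.$$

This is the optimality condition for $v_w$.

**The functions.** Record $i$ defines

$$f_i(x)=\frac\mu2\|x\|^2-\frac{\rho_0}{64}\langle\sigma_{i,0,a_0},\bar x_1\rangle+\sum_{s=1}^{k-1}\frac{\rho_s^2}{64D}\sum_{t=1}^D\Phi_{i,s,t}\Big(\frac{x_s^t}{\rho_s},\frac{\bar x_{s+1}(t)}{\rho_s}\Big).$$

By (13), the Bregman divergence of layer $s$ along an increment $h$ is at most $(\|h_s\|^2+\|h_{s+1}\|^2)/8$. The double sum is therefore convex and $\frac12$-smooth. Since $\mu\le1/2$, each $f_i$ is $1$-smooth and $\mu$-strongly convex.

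Assume (12) from now on. The same calculation, with weights $\hat\chi_s(t)\le2p$, shows that the average $f$ is $2\mu$-smooth.

**The minimizer.** Put $\hat\chi_k=0$ and define

$$x_s^*(t,t')=\rho_s\Big(\frac{\hat\sigma_{s-1}(t')}{p\theta}-\frac{\hat\chi_s(t)}{64p}\,a_s(t')\Big).$$

By (12), every entry satisfies

$$|x_s^*(t,t')/\rho_s-a_s(t')|\le1/16.\tag{15}$$

For $s<k$ we also have $|\bar x^*_{s+1}(t)|/\rho_s\le\frac{17}{16}\cdot\frac\theta{64}\le\frac1{16}$. Thus (14) applies with $w=a_s$ to every nonzero link in layer $s$. In the inner product associated with $\|\cdot\|$, entry $(t,t')$ of block $s$ of $\nabla f(x^*)$ is

$$\mu x_s^*(t,t')-\frac{\rho_{s-1}}{64}\hat\sigma_{s-1}(t')+\frac{\rho_s}{64}\hat\chi_s(t)a_s(t').$$

This vanishes because $\mu=p$ and $\rho_{s-1}/64=\rho_s/\theta$. So $x^*$ is the minimizer.

By (15) and the $2\mu$-smoothness of $f$, we have $e(0)\le\mu\|x^*\|^2\le2\mu\rho_1^2=\Delta$. Hence Assumption 1 holds.

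**Decoding.** Suppose that an output $x$ satisfies

$$e(x)\le\frac{\mu\rho_k^2}{32}=\frac\Delta{64}\Big(\frac{c_0\kappa}{4096\,n}\Big)^R.$$

Strong convexity gives $\|x_k-x_k^*\|\le\rho_k/4$. By (13) and (15),

$$|\bar x_k/\rho_k-a_k|\le\frac14+\frac1{16}<\frac12.$$

The codeword nearest to $\bar x_k/\rho_k$ is therefore $a_k$.

Each $f_i$ is computed from record $i$ alone, and the records are independent of the partition. A protocol achieving this error would thus find $a_k$ with probability at least $0.99\cdot\frac34$, contradicting Proposition 1. Since $R\ge1$, the theorem holds with $c=c_0/2^{18}$. $\square$

### The proof of Theorem 4

Take $p=1$, so that $\theta^2=c_0/n$, and take the least $D$ allowed by Proposition 1. Now $x=(x_1,\dots,x_k)$ with $x_s\in\mathbb R^D$ and $\|x\|^2=\sum_s|x_s|^2$. Extra coordinates again enter only the quadratic term.

**The functions.** Fix a smooth function $\psi$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/5,\infty)$. For $u,v\in\mathbb R^D$, set

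$$\Psi_{i,s}(u,v)=\sum_{w\in\mathcal C}\psi(|u-w|^2+|v|^2)\,\langle\sigma_{i,s,w},v\rangle.$$

The summands have disjoint supports, since $\sqrt{1/5}<1/2$. By the chain and product rules, all derivatives of $\Psi_{i,s}$ of order at most $q+1$ have norm at most a constant $C_q\ge1$ that does not depend on $D$.

Let $\alpha=1/(2C_q)$, $\rho_0=1$ and $\rho_{s+1}=(\alpha\theta/2)\rho_s^q$. Define

$$f_i(x)=\|x\|^2-\alpha\langle\sigma_{i,0,a_0},x_1\rangle-\alpha\sum_{s=1}^{k-1}\rho_s^{q+1}\Psi_{i,s}\Big(\frac{x_s}{\rho_s},\frac{x_{s+1}}{\rho_s}\Big).$$

For $2\le j\le q+1$, the $j$-th derivative of layer $s$ has norm at most $\alpha C_q\rho_s^{q+1-j}\le1/2$. Layers of equal parity act on disjoint blocks, so the $j$-th derivative of their total has norm at most $1$.

It follows that $I\preceq\nabla^2f_i\preceq3I$ and that the derivatives of orders $3,\dots,q+1$ have norm at most $1$. Also $\|\nabla f_i(0)\|=\alpha$, since $\Psi_{i,s}$ vanishes near the origin. Hence Assumption 2 holds.

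**The minimizer.** For finite sums, assume (12). For learning, the distribution of $f_i$ is its law given $a$, and we replace $\hat\sigma_s$ by its mean $\theta a_{s+1}$. In both cases, set

$$x_{s+1}^*=\rho_{s+1}\hat\sigma_s/\theta.$$

Then $|x_s^*/\rho_s-a_s|\le1/32$ and $|x_{s+1}^*|/\rho_s\le\theta$. Near $x^*$, the factor $\psi$ for $w=a_s$ therefore equals $1$, and all the others vanish. In this neighborhood,

$$f(x)=\|x\|^2-\alpha\sum_{s=0}^{k-1}\rho_s^q\langle\hat\sigma_s,x_{s+1}\rangle.$$

Its gradient vanishes at $x^*$, so $x^*$ is the minimizer.

**Decoding.** As in the proof of Theorem 3, any output with error at most

$$\frac{\rho_k^2}{32}=\frac1{32}\Big(\frac{\alpha^2c_0}{4n}\Big)^{q_R}$$

determines $a_k$. Proposition 1 rules this out. This proves the bound $(c/n)^{q_R}$ in both (a) and (b).

The term $c/N$ in (a) is the classical two-point bound. Take $f_i(x)=\|x\|^2/2-\xi_ix(1)$ in the standard norm, where $\xi_i$ is a sign with mean $\tau$ or $-\tau$, and $\tau=1/(8\sqrt N)$. Any output with error below $\tau^2/2$ identifies the mean. By Pinsker's inequality, the two laws of the whole sample have total variation distance below $1/4$. No test therefore succeeds with probability $3/4$ under both. $\square$
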